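\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\newtheorem{problem}{Open problem}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\Mn}{\mathrm{Met}_n}
\newcommand{\Rn}{\mathrm{RMet}_n}
\newcommand{\Cn}{\mathrm{Cut}_n}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\In}{\mathcal{I}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vol}{\mathrm{vol}}

\begin{document}

\begin{center}
{\large\bf On the volumes of the cut polytope and its relaxations:\\ short elementary proofs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract:}
Avis, Devroye and Deza showed that, measured by volume, the elliptope is asymptotically a far tighter relaxation of the cut polytope than the metric and rooted metric polytopes are. We give a short, self-contained proof of their asymptotic results. For the elliptope, Wallis' identity and a telescoping sum replace Stirling's series and the Barnes $G$-function. For the metric polytope, one covering argument replaces both the generalized H\"older inequality and a machine computation in dimension 21. It also shows that their constant $\lambda_{\mathrm{Met}}$ equals $\log 3$, which answers their first open problem. We add a short derivation of their formula for the elliptope of a cycle.}

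\section{Introduction and literature review}

This paper concerns the cut polytope $\Cn$ and three convex bodies that contain it: the elliptope $\In$, the metric polytope $\Mn$ and the rooted metric polytope $\Rn$. All have dimension $N=\binom n2$, and $\In$ is a half-scale copy of the set $\En$ of correlation matrices. We refer to Deza and Laurent \cite{DL97} for background.

Judging a relaxation by its volume is an approach due to Lee and Morris \cite{LM94}. Ko, Lee and Steingr\'{\i}msson \cite{KLS97} found $\Vol(\Rn)$ exactly, and Avis, Devroye and Deza \cite{ADD} compared all four bodies. We collect their main results (Theorems 4.1 and 5.3 and Corollaries 4.2, 5.5 and 5.6 there) in one statement.

\begin{thm}[Avis, Devroye and Deza \cite{ADD}]\label{main}
Let
\begin{equation}\label{vn}
\log v_n=\frac{n(n-1)}4\log\frac{2\pi}{n}+\frac{n^2}8-\frac n4-\frac{\log n}{24}.
\end{equation}
\begin{enumerate}
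\item[(a)] $\log\Vol(\En)=\log v_n+O(1)$.
\item[(b)] $(2/\pi)^N\Vol(\In)\le\Vol(\Cn)\le\Vol(\In)$.
\item[(c)] $\log\Vol(\Mn)=-\lambda_{\mathrm{Met}}N+o(n^2)$ for some $\lambda_{\mathrm{Met}}\in[0.7027,\log3]$.
\item[(d)] Each of $\Vol(\In)$, $\Vol(\Cn)$ and $\Vol(\In)/\Vol(\Mn)$ has the form $\exp(-\frac14n^2\log n+\Theta(n^2))$, and
\[
\frac1{n^2}\log\frac{\Vol(\In)}{\Vol(\Rn)}+\frac14\log n\longrightarrow\frac18+\frac14\log\frac\pi2 .
\]
\end{enumerate}
\end{thm}

We reprove this theorem without using any result of \cite{ADD} or any known volume. The work lies in (a) and (c), and these are the parts we simplify.

The proof of (a) in \cite{ADD} starts from Joe's exact formula \cite{Joe}. It expands each gamma function by Stirling's series and sums the terms using harmonic numbers, zeta values and the asymptotics of the Barnes $G$-function. As Hansen \cite{H1} records, the exact formula goes back to Johnson and N{\ae}vdal \cite{JN}, and B\"ohm and Hornik \cite{BH} obtained the expansion together with its constant term. We compare increments instead: those of $\log\Vol(\En)$ and $\log v_n$ agree to within $O(n^{-2})$, so there is no sum to evaluate. The only analytic tools are integration by parts and Taylor's formula.

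For (b) we keep the idea of \cite{ADD}, which rests on the hyperplane rounding of Goemans and Williamson \cite{GW95}. By a much longer argument, Hansen \cite{H2} has since shown that $\Vol(\Cn)/\Vol(\In)\to1$.

The proof of (c) in \cite{ADD} has two steps. The generalized H\"older inequality shows that $\Vol(\Mn)^{1/N}$ is monotone, and the bound $0.7027$ comes from a computer calculation of $\Vol(\mathrm{Met}_7)$. We need neither step, since we prove directly that
\[
\lambda_{\mathrm{Met}}=\log3 .
\]
The closest earlier work is by Kozma, Meyerovitch, Peled and Samotij \cite{KMPS}. They study metrics of bounded diameter, with no perimeter inequalities. For $\Mn$ their theorem gives only $\lambda_{\mathrm{Met}}\ge\log2=0.693\ldots$. The idea of applying the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST} to the graph of short distances is taken from Section 6 of their paper. What we add is that the perimeter inequalities make long distances just as costly as short ones, and that the thresholds $1/3$ and $2/3$ then give the sharp constant.

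Section \ref{def} fixes the notation. Section \ref{exact}, which is not used later, shortens the other long proof in \cite{ADD}, that of the volume of the elliptope of a cycle. Theorem \ref{main} is proved in Sections \ref{ell} and \ref{met}, and we close with a problem.

\section{Definitions}\label{def}

The coordinates of $\R^N$ are indexed by the edges $ij=ji$ of the complete graph $K_n$ on $[n]=\{1,\dots,n\}$. Logarithms are natural.

\begin{dfn}[Cut polytope]
For $S\subseteq[n]$, let $x^S_{ij}$ be $1$ if $S$ contains exactly one of $i,j$, and $0$ otherwise. $\Cn$ is the convex hull of the vectors $x^S$.
\end{dfn}

\begin{dfn}[Elliptope]
$\En$ consists of those $y\in\R^N$ for which the symmetric matrix with unit diagonal and off-diagonal entries $y_{ij}$ is positive semidefinite. Its projection onto the edges of the cycle $C_n$ is $\mathcal E(C_n)$. Its image under $x_{ij}=(1-y_{ij})/2$ is $\In$.
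\end{dfn}

Thus $\Vol(\En)=2^N\Vol(\In)$. Each $x^S$ is the image of a matrix $ss^T$ with $s\in\{-1,1\}^n$, so $\Cn\subseteq\In$.

\begin{dfn}[Metric and rooted metric polytopes]
For $n\ge3$, $\Mn$ consists of those $x\in\R^N$ such that, for all distinct $a,b,v\in[n]$,
\begin{equation}\label{tri}
|x_{va}-x_{vb}|\le x_{ab},\qquad |x_{va}-(1-x_{vb})|\le1-x_{ab}.
\end{equation}
For $\Rn$ we impose \eqref{tri} only when $v=n$.
\end{dfn}

Written out, \eqref{tri} consists of the three triangle inequalities on $\{a,b,v\}$ and the perimeter inequality $x_{ab}+x_{va}+x_{vb}\le2$. Both polytopes lie in $[0,1]^N$.

\section{Exact volume of the elliptope of a cycle}\label{exact}

As in \cite{ADD}, we start from the known description of $\mathcal E(C_n)$, due to Barrett, Johnson and Tarazaga \cite{BJT} (see \cite{DL97}, Theorems 27.3.6 and 31.3.7). For $\theta\in[0,\pi]^n$, the point $(\cos\theta_1,\dots,\cos\theta_n)$ lies in $\mathcal E(C_n)$ if and only if
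\begin{equation}\label{cyc}
\sum_{i\in F}(\pi-\theta_i)+\sum_{i\notin F}\theta_i\ge\pi\qquad\text{for all }F\subseteq[n]\text{ of odd size}.
\end{equation}

\begin{thm}[\cite{ADD}, Theorem 3.9]
For $n\ge3$ we have $\Vol(\mathcal E(C_n))=2^{n-1}\sum_{m=1}^{n-2}a_m$, where $a_{-1}=-1$, $a_0=0$ and
\[
a_m=\frac{2m-1}{2m+2}\,a_{m-1}-\frac{\pi^2}{4m(m+1)}\,a_{m-2}\qquad(m\ge1).
\]
In particular, $a_1=\pi^2/8$ and $a_2=\pi^2/16$.
\end{thm}

\begin{proof}
Let $(Tf)(t)=\int_0^t f(t-u)\sin u\,du$, an operator of norm at most $2$ on $C[0,\pi]$. The Jacobian $\prod_i\sin\theta_i$ has integral $2^n$ over $[0,\pi]^n$. The conditions \eqref{cyc} remove $2^{n-1}$ disjoint corners of this cube. Each is a reflection of $\{\sum_i\theta_i<\pi\}$, and the reflections preserve the Jacobian. Hence
\[
\Vol(\mathcal E(C_n))=2^n-2^{n-1}(T^n1)(\pi).
\]
Since $T1=1-\cos$, we have $T^n1=1-\sum_{k=0}^{n-1}T^k\cos$. So it suffices to show that $(T^k\cos)(\pi)=a_{k-1}$.

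Let $|s|<1/2$. The function $y(t)=\cos(t\sqrt{1-s})$ solves $y''+y=sy$ with $y(0)=1$ and $y'(0)=0$. By variation of constants $y=\cos+\,sTy$, and iterating gives
\[
h(s):=\cos(\pi\sqrt{1-s})=\sum_{k\ge0}(T^k\cos)(\pi)\,s^k .
\]
Now $h(0)=-1$, $h'(0)=0$ and $4(1-s)h''-2h'+\pi^2h=0$. The coefficient of $s^{m-1}$ in this equation is the stated recurrence.
\end{proof}

\section{Asymptotic volume of the elliptope}\label{ell}

Let $W_n=\int_0^\pi\sin^n\theta\,d\theta$. The next two propositions are known, and we prove them so that nothing is left to a citation. The first proof is the partial correlation substitution of Joe \cite{Joe} and of Lewandowski, Kurowicka and Joe \cite{LKJ}.

\begin{prp}\label{rec}
$\Vol(\mathcal E_2)=2$, and $\Vol(\mathcal E_{n+1})=W_n^{\,n}\,\Vol(\En)$ for $n\ge2$.
\end{prp}

\begin{proof}
Clearly $\mathcal E_2=[-1,1]$. Fix $r\in(-1,1)^n$. A symmetric matrix $\left(\begin{smallmatrix}Y&r\\ r^T&1\end{smallmatrix}\right)$ with unit diagonal is positive semidefinite exactly when $Y-rr^T$ is, that is, when
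\[
y_{ij}=r_ir_j+z_{ij}\sqrt{(1-r_i^2)(1-r_j^2)}\qquad\text{for some }z\in\En .
\]
The slice of $\mathcal E_{n+1}$ at $r$ therefore has volume $\Vol(\En)\prod_i(1-r_i^2)^{(n-1)/2}$. Integrate over $r$, putting $r_i=\cos\theta_i$.
\end{proof}

\begin{prp}\label{wallis}
$\displaystyle\log W_n=\frac12\log\frac{2\pi}n-\frac1{4n}+O(n^{-3})$.
\end{prp}

\begin{proof}
Call the error term $e_n$. Integration by parts gives $(n+1)W_{n+1}=nW_{n-1}$, and with $W_0W_1=2\pi$ this yields Wallis' identity
\[
W_nW_{n+1}=\frac{2\pi}{n+1}.
\]
As $W_n$ decreases, $2\pi/(n+1)\le W_n^2\le2\pi/n$, so $e_n\to0$. The logarithm of the identity reads
\[
e_n+e_{n+1}=\frac1{4n}+\frac1{4(n+1)}-\frac12\log\Big(1+\frac1n\Big)=\frac1{12n^3}+O(n^{-4}).
\]
Subtracting consecutive instances gives $e_n-e_{n+2}=O(n^{-4})$. Summing over $n,n+2,n+4,\dots$ gives $e_n=O(n^{-3})$.
\end{proof}

We now obtain Theorem \ref{main}(a), in a slightly sharper form.

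\begin{thm}\label{A}
There is a constant $c$ such that $\log\Vol(\En)=\log v_n+c+O(1/n)$.
\end{thm}

\begin{proof}
By Propositions \ref{rec} and \ref{wallis},
\[
\log\frac{\Vol(\mathcal E_{n+1})}{\Vol(\En)}=\frac n2\log\frac{2\pi}n-\frac14+O(n^{-2}).
\]
Since $(n^2+n+\frac16)\log(1+\frac1n)=n+\frac12+O(n^{-2})$, the definition \eqref{vn} gives
\begin{align*}
\log\frac{v_{n+1}}{v_n}
&=\frac n2\log\frac{2\pi}n+\frac{2n-1}8-\frac14\Big(n^2+n+\frac16\Big)\log\Big(1+\frac1n\Big)\\
&=\frac n2\log\frac{2\pi}n-\frac14+O(n^{-2}).
\end{align*}
So the sequence $\log\Vol(\En)-\log v_n$ has increments $O(n^{-2})$.
\end{proof}

\section{Asymptotic volumes of the metric and cut polytopes}\label{met}

We begin with Theorem \ref{main}(b).

\begin{thm}\label{B}
$(2/\pi)^N\Vol(\In)\le\Vol(\Cn)\le\Vol(\In)$.
\end{thm}

\begin{proof}
We have seen that $\Cn\subseteq\In$. Given $y\in\En$, write $y_{ij}=u_i^Tu_j=\cos\theta_{ij}$ with unit vectors $u_i$ and $\theta_{ij}\in[0,\pi]$. A uniformly random hyperplane through the origin separates $u_i$ from $u_j$ with probability $\theta_{ij}/\pi$, as one sees in a plane containing both. So $\theta/\pi$ is the mean of a random cut vector, and it lies in $\Cn$. Thus $\En$ is contained in the image of $\Cn$ under $x\mapsto(\cos\pi x_{ij})$. The Jacobian of this map is at most $\pi^N$ in absolute value, so $2^N\Vol(\In)\le\pi^N\Vol(\Cn)$.
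\end{proof}

For the metric polytope we use the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST} in its weakest form:
\begin{equation}\label{kst}
\text{for fixed $t$, a graph on $n$ vertices with no $K_{t,t}$ has $o(n^2)$ edges.}
\end{equation}
Indeed, any $t$ vertices have fewer than $t$ common neighbours, so $\sum_v\binom{\deg v}{t}\le t\binom nt$. For each $\varepsilon>0$, therefore, only $O(1)$ vertices have degree above $\varepsilon n$. We also need one volume estimate.

\begin{prp}\label{fan}
For $t\ge2$, the set
\[
D_t=\{(p,q)\in[0,1]^t\times[0,1]^t:\ |p_a-q_b|\le\tfrac13\text{ for all }a,b\}
\]
has volume at most $(9t)^2\,3^{-2t}$.
\end{prp}

\begin{proof}
There are fewer than $t^2$ choices for the positions of the smallest and largest entries of $p$. Fix these positions and the values $\alpha\le\beta$ there, and put $r=\beta-\alpha$. The other $t-2$ entries of $p$ lie in $[\alpha,\beta]$, and all entries of $q$ lie in $[\beta-\frac13,\alpha+\frac13]$. So $r\le\frac23$, and as $r(\frac23-r)\le\frac19$, these entries range over a volume of at most $r^{t-2}(\frac23-r)^t\le9^{2-t}$. Integrate over $\alpha,\beta\in[0,1]$.
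\end{proof}

The next theorem contains Theorem \ref{main}(c).

\begin{thm}\label{C}
$\Vol(\Mn)^{1/N}\to1/3$. That is, $\lambda_{\mathrm{Met}}=\log3$.
\end{thm}

\begin{proof}
As noted in \cite{ADD}, the cube $[\frac13,\frac23]^N$ satisfies \eqref{tri}, so $\Vol(\Mn)\ge3^{-N}$. For the upper bound, fix $t\ge2$. We cover $\Mn$ by $e^{o(n^2)}$ product sets.

Given $x\in\Mn$, call an edge $ab$ \emph{short} if $x_{ab}<\frac13$ and \emph{long} if $x_{ab}>\frac23$. A \emph{block} is a pair $(A,B)$ of disjoint $t$-sets of vertices such that the edges between $A$ and $B$ are all short or all long. Remove the vertices of one block after another, until the set $R$ of remaining vertices contains no block. This splits the edges of $K_n$ into three classes.
\begin{enumerate}
\item \emph{Fans.} A fan consists of the $2t$ edges joining a removed block $(A,B)$ to one vertex $v$ of a later block or of $R$. Distinct fans share no edge. By \eqref{tri}, the set $D_t$ contains
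\[
\big((x_{va})_{a\in A},(x_{vb})_{b\in B}\big)\quad\text{or}\quad\big((x_{va})_{a\in A},(1-x_{vb})_{b\in B}\big),
\]
according as the block is short or long.
\item \emph{Middle edges.} These are the edges inside $R$ with $x_{ab}\in[\frac13,\frac23]$.
\item \emph{Free edges.} These are the edges with both ends in the same removed block, at most $tn$ in all, and the short and long edges inside $R$. By \eqref{kst}, the number of free edges is at most some $m=o(n^2)$ that does not depend on $x$.
\end{enumerate}

Let the \emph{pattern} of $x$ record the sequence of removed blocks, which of them are short, and the set of free edges. Each vertex lies in $R$ or in one of at most $n$ sides of blocks, so the number of patterns is at most
\[
(n+1)^n\,2^n\sum_{j\le m}\binom Nj=e^{o(n^2)}.
\]
Fix a pattern with $f$ fans and $g$ free edges, so that $2tf\le N$ and $g\le m$. The points with this pattern lie in a product of $f$ copies of $D_t$ (some reflected), $N-2tf-g$ intervals of length $\frac13$, and $g$ unit intervals. By Proposition \ref{fan}, this product has volume at most
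\[
(9t)^{2f}\,3^{-2tf}\,3^{-(N-2tf-g)}\le(9t)^{N/t}\,3^{m-N}.
\]
Summing over the patterns gives $\limsup_n\Vol(\Mn)^{1/N}\le\frac13(9t)^{1/t}$. Now let $t\to\infty$.
\end{proof}

\begin{crl}
Theorem \ref{main}(d) holds. In particular, $\Vol(\In)/\Vol(\Mn)\to0$.
\end{crl}

\begin{proof}
Theorem \ref{A} gives
\begin{equation}\label{I}
\log\Vol(\In)=-\tfrac14n^2\log n+\big(\tfrac18+\tfrac14\log\tfrac\pi2+o(1)\big)n^2 .
\end{equation}
By Theorem \ref{B}, the corresponding coefficient of $n^2$ for $\Cn$ lies, up to $o(1)$, between $\frac18-\frac14\log\frac\pi2$ and $\frac18+\frac14\log\frac\pi2$. Both numbers are positive, as $\pi/2<\sqrt e$. By Theorem \ref{C}, dividing by $\Vol(\Mn)$ adds $\frac12\log3$ to the coefficient in \eqref{I}.

Finally, by \eqref{tri}, $\Rn$ contains the box given by $|x_{an}-\frac12|\le\frac1{2n}$ for $a<n$ and $\frac1n\le x_{ab}\le1-\frac1n$ for $a<b<n$. Hence $n^{-n}(1-\frac2n)^N\le\Vol(\Rn)\le1$. So $\log\Vol(\Rn)=o(n^2)$, and the stated limit follows from \eqref{I}.
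\end{proof}

\section{Conclusion and open problems}

The comparison of the four bodies comes down to two facts. The volume of the elliptope is a product of Wallis integrals, and the volume of the metric polytope is that of its central cube $[\frac13,\frac23]^N$ up to a factor $e^{o(n^2)}$.

Our argument does not determine that factor. The exact value at $n=7$ and the estimates at $n=15$ and $n=25$ in \cite{ADD} put $n^{-3/2}\log(3^N\Vol(\Mn))$ at about $0.45$, $0.46$ and $0.47$. For metrics of bounded diameter, the corresponding logarithm is known to have order $n^{3/2}$ \cite{KMPS}.

\begin{problem}
Does $n^{-3/2}\log\big(3^N\Vol(\Mn)\big)$ converge, and if so, to what value?
\end{problem}

\end{document}
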